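# On the Optimal Size of Real Chainable Butterfly Factorizations of the Cosine, Sine and Hartley Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taking the real part of a complex butterfly factorization gives real Kronecker-sparse factorizations of the cosine, sine and Hartley transforms of size $n=2^L$, with $8n(L-1)$ parameters. In this letter, we determine how far this number can be reduced among real chainable factorizations, with any depth, any intermediate dimensions and any row and column permutations. We treat the Hartley transform and the cosine and sine transforms of types II–IV. We show that $4n(L-1)$ parameters suffice, and that this is the exact minimum for type IV. More generally, capturing a fixed fraction $\eta$ of the squared Frobenius norm takes $4\cdot2^{\lceil\log_2\eta\rceil}nL+O_\eta(n)$ parameters. Hence no relative error below $1/\sqrt2$ lowers the leading term. As a consequence of the proof, real square dyadic butterfly matrices are asymptotically orthogonal to these transforms, whatever the permutations.

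## I. Introduction

Butterfly factorizations describe a fast transform as a product of matrices with regular sparse supports. They originate in the Fast Fourier Transform (FFT) [3], and are used to compress oscillatory operators [5] and to parameterize neural networks [4], [16]. Le, Zheng, Riccietti and Gribonval [2] unified many of them through *Kronecker-sparse factors*. They also singled out the *chainable* architectures, for which factorization algorithms with error guarantees exist.

In dimension $n=2^L$, the Fourier matrix has a complex chainable factorization with $2nL$ parameters, and the Walsh–Hadamard matrix has a real one of the same size. Motivated by low-precision real arithmetic, Chaumette, Gribonval and Riccietti [1] showed that the real part of a complex chainable factorization is a real Kronecker-sparse factorization. For the Discrete Cosine, Sine and Hartley Transforms (DCT, DST, DHT), their architecture is chainable and has $8n(L-1)$ parameters. One may ask how much of this factor of four is necessary, especially since low precision only requires an approximation.

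This letter answers the question for chainable architectures and the transforms listed in the abstract. The optimal leading term is $4nL$, and it is unchanged for every relative Frobenius error below $1/\sqrt2$. We also obtain the leading term for every larger fixed error. The main difficulty is that the permutations are arbitrary, so the blocks of the factorization need not have any arithmetic structure.

Our upper bound uses the classical symmetries of real-data FFTs [6]–[8], and we claim no new arithmetic operation count. The lower bounds are the main contribution. The guarantees of [2], [10] compare an algorithm with the best approximation for a fixed ordering, and [9] searches for the ordering heuristically. We know of no earlier bound on the best error over all orderings for these transforms. Arguments based on connectivity or on the determinant [11] apply equally to the Walsh–Hadamard matrix, so they cannot give more than $2nL$. Our bounds do not concern general linear circuits, for which Fourier circuits of size $o(n\log n)$ have been announced [12].

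## II. Notations and background

We write $[m]=\{0,\dots,m-1\}$, $e(x)=\exp(2\pi\mathrm ix)$ and $\log=\log_2$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. Throughout, $n=2^L$ with $L\ge2$, and $c,C$ denote positive absolute constants.

**Definition 1** (Chainable factorizations [2]). A *Kronecker-sparse factor* of pattern $(a,b,c,d)$ is a matrix supported on $\mathbf I_a\otimes\mathbf 1_{b\times c}\otimes\mathbf I_d$. A product $\mathbf K_1\cdots\mathbf K_D$ with patterns $(a_\ell,b_\ell,c_\ell,d_\ell)$ is *chainable* if, for $1\le\ell<D$,
$$a_\ell\mid a_{\ell+1},\qquad d_{\ell+1}\mid d_\ell,\qquad r_\ell:=\frac{a_\ell c_\ell}{a_{\ell+1}}=\frac{b_{\ell+1}d_{\ell+1}}{d_\ell}\in\mathbb N .$$
Its *number of parameters* is $\sum_\ell a_\ell b_\ell c_\ell d_\ell$. All factorizations below are understood up to arbitrary permutations of the rows and columns of the product.

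**Example 1.** The *square dyadic butterflies* [4], with patterns $(2^{\ell-1},2,2,2^{L-\ell})$ for $1\le\ell\le L$, are chainable. So are Monarch factorizations [16] and low-rank factorizations. The construction of [1] doubles every $b_\ell$ and $c_\ell$ of the square dyadic architecture except $b_1$ and $c_L$, which gives $8n(L-1)$ parameters.

We call *transform* the orthogonal $n\times n$ matrix of the DHT, or of the DCT or DST of type II, III or IV. For $j,k\in[n]$, the entries of the DHT, DCT-II and DCT-IV are $\sqrt{2/n}$ times
$$\cos\Big(\frac{2\pi jk}{n}-\frac\pi4\Big),\qquad \lambda_j\cos\frac{\pi j(2k+1)}{2n},\qquad \cos\frac{\pi(2j+1)(2k+1)}{4n},\tag{1}$$
where $\lambda_0=1/\sqrt2$ and $\lambda_j=1$ otherwise. Type III is the transpose of type II. Each DST is obtained from the DCT of the same type by permutations and sign changes of rows and columns, so it needs no separate treatment. In the other cases,
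$$\mathbf A[j,k]=\sqrt{2/n}\;\Re\big(\alpha_j\beta_k\,e(jk/N)\big),\qquad N\in\{n,2n\},\quad|\alpha_j|,|\beta_k|\le1.\tag{2}$$

A matrix $\mathbf B$ *captures a fraction* $\eta\in(0,1]$ of $\mathbf A$ if $\|\mathbf A-\mathbf B\|^2\le(1-\eta)n$. Since $\mathbf A$ is orthogonal, this implies $\operatorname{rank}\mathbf B\ge\eta n$. For real $\mathbf B$, projecting $\mathbf A$ on the line spanned by $\mathbf B$ also gives
$$\langle\mathbf A,\mathbf B\rangle^2\ge\eta\, n\|\mathbf B\|^2>0.\tag{3}$$

**Definition 2** (Tilings). A *tiling* of shape $p\times q$ is a partition of the rows into classes of size $p$, its *height*, together with a partition of the columns into classes of size $q$. A matrix $\mathbf B$ has *rank at most $r$ on the tiling* if every tile $\mathbf B[I,J]$, with $I$ a row class and $J$ a column class, has rank at most $r$. Tilings are *nested* if, as the height decreases, the row partitions get finer and the column partitions get coarser.

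## III. Main result

Let $\nu(\mathbf A,\eta)$ be the least number of parameters of a real chainable factorization that captures a fraction $\eta$ of $\mathbf A$.

**Theorem 1.** *Let $\mathbf A$ be a transform.*

1. *$\mathbf A$ has a chainable factorization with real orthogonal factors and $4n(L-1)$ parameters.*
2. *Every exact chainable factorization of $\mathbf A$, real or complex, has at least $4n(L-1)$ parameters for type IV, $4n(L-2)$ for types II and III, and $4n(L-5)$ for the DHT.*
3. *Let $2/n<\eta\le1$, and let $W$ be the least power of two with $W\ge\eta n$. Then*
$$4W\big(L-C\log^3(2/\eta)\big)\le\nu(\mathbf A,\eta)\le4WL+6n .$$

We first construct the factorizations. We then show that a cheaper one must have rank one on many nested tilings. Finally, we prove that for real matrices each such tiling costs half of the energy, provided the heights are well separated.

### A. A factorization with half the parameters

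The first lemma is the standard passage from low-rank blocks to butterfly factors [5], [2, Corollary 7.7]. We include the proof to obtain real and orthogonal factors.

**Lemma 1.** *Let $r\in\{1,2\}$ and $n=r2^D$. Suppose that a real matrix $\mathbf B$ has rank at most $r$ on nested tilings of shapes $r2^\ell\times n/2^\ell$, $0\le\ell\le D$. Then $\mathbf B$ has a real factorization with the chainable patterns $(2^{\ell-1},2r,2r,2^{D-\ell})$, $1\le\ell\le D$. If $\mathbf B$ is orthogonal, the factors can be chosen orthogonal.*

*Proof.* Permute the rows and columns so that, at level $\ell$, the row classes are the residue classes modulo $2^{D-\ell}$ and the column classes are intervals. For each tile $(I,J)$, choose a matrix $\mathbf V_{I,J}$ with $r$ columns that span the column space of $\mathbf B[I,J]$. Extend these columns by zero outside $I$. Collect them in an $n\times n$ matrix $\mathbf U_\ell$, in the lexicographic order of $(J,i,I)$ with $i\in[r]$. At the two ends, take $\mathbf U_0=\mathbf I_n$ and $\mathbf U_D=\mathbf B$.

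Consider the column $(J',i',I')$ of $\mathbf U_\ell$. At level $\ell-1$, the class $I'$ splits into two classes $I$, and $J'$ lies in one class $J$. The restriction of this column to $I$ is a combination of the columns $(J,i,I)$ of $\mathbf U_{\ell-1}$. Hence $\mathbf U_\ell=\mathbf U_{\ell-1}\mathbf K_\ell$, where $\mathbf K_\ell$ only links indices with $J=\lfloor J'/2\rfloor$ and $I\equiv I'\pmod{2^{D-\ell}}$. This is the announced pattern.

If $\mathbf B$ is orthogonal, choose $\mathbf V_{I,J}$ with $\mathbf V_{I,J}\mathbf V_{I,J}^\top=\mathbf B[I,J]\mathbf B[I,J]^\top$. Summing over $J$ gives $\mathbf U_\ell\mathbf U_\ell^\top=\mathbf I_n$, so every $\mathbf K_\ell$ is orthogonal. ∎

**Lemma 2.** *Every transform has rank at most two on nested tilings of shapes $(2n/q)\times q$, $q=2,4,\dots,n$.*

*Proof.* The statement is invariant under transposition, so we treat the three matrices in (1). Each odd integer in $(0,2n)$ equals $4k+1$ or $4n-(4k+1)$ for a unique $k\in[n]$, and this correspondence is a bijection. It is the reordering of [6].

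With its columns so reordered, the DCT-II has entries of the form $\Re(\alpha_j'e(jk/n))$, as does the DHT. Group the columns by their residue modulo $n/q$. Group the rows by their residue modulo $q$, merging $m$ with $-m$ for $0<m<q/2$, and $0$ with $q/2$. These tilings are nested and have the required shapes. On a column class $k=k_0+tn/q$, the rows of the class $\pm m$ are combinations of $\cos(2\pi mt/q)$ and $\sin(2\pi mt/q)$. The rows of the remaining class are combinations of $1$ and $(-1)^t$.

For the DCT-IV, reorder both rows and columns. Up to row and column signs, the entries become proportional to $\Re\, e\big((4j+1)(4k+1)/(8n)\big)$, which has the form $\Re(\alpha'_j\beta'_ke(2jk/n))$. Group the rows modulo $q/2$ and the columns modulo $n/q$. On each tile, $e(2jk/n)$ has complex rank one, so the real tile has rank at most two. ∎

*Proof of the upper bounds in Theorem 1.* Lemmas 1 and 2 give $L-1$ orthogonal factors of patterns $(2^{\ell-1},4,4,2^{L-\ell-1})$. Each has $4n$ parameters. This proves item 1 and the case $W=n$.

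For $W=n/2^k$ with $1\le k\le L-2$, keep only the first $W$ columns of this product. They capture a fraction $W/n\ge\eta$. The first $W$ columns of $\mathbf K_1\cdots\mathbf K_k$ form a factor of pattern $(1,2n/W,2,W/2)$, with $2n$ parameters. Each of the other $\log W-1$ factors is replaced by its first diagonal block of size $W$, with $4W$ parameters.

Finally, pad the last factor with zero columns to the pattern $(W/4,4,4n/W,1)$, which has $4n$ parameters. The result is chainable and has at most $4WL+6n$ parameters. ∎

### B. From parameters to rank-one tilings

Consider a real or complex chainable factorization $\mathbf B=\mathbf K_1\cdots\mathbf K_D$ of size $n\times n$. Set $d_0=b_1d_1$, $a_{D+1}=a_Dc_D$ and $r_0=r_D=1$. All the $a_\ell$ and $d_\ell$ divide $n$, so they are powers of two. To the *cut* $\ell\in\{0,\dots,D\}$ we attach
$$p_\ell=\frac n{d_\ell},\qquad q_\ell=\frac n{a_{\ell+1}},\qquad w_\ell=r_\ell a_{\ell+1}d_\ell,\qquad s_\ell=\log\frac{p_\ell}{q_\ell}.$$
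Here $w_\ell$ is the intermediate dimension, so $w_\ell\ge\operatorname{rank}\mathbf B$. The *positions* $s_\ell$ are nondecreasing integers, and $s_D-s_0=2L-2\log(a_1d_D)$.

For $0<\ell<D$, the product $\mathbf K_1\cdots\mathbf K_\ell$ preserves residues modulo $d_\ell$. The product $\mathbf K_{\ell+1}\cdots\mathbf K_D$ is block diagonal with $a_{\ell+1}$ blocks. Exactly $r_\ell$ intermediate indices have a given residue and lie in a given block. Thus $\mathbf B$ has rank at most $r_\ell$ on a tiling of shape $p_\ell\times q_\ell$, and these tilings are nested. The same two observations, applied to the whole product, show that
$$\text{each row of }\mathbf B\text{ has at most }n/\max(a_1,d_D)\text{ nonzero entries.}\tag{4}$$

**Lemma 3.** *Let $W$ be a power of two with $w_\ell>W/2$ for all $\ell$. Call a cut* thin *if $r_\ell=1$ and $w_\ell=W$. Let $E$ be the number of distinct positions of thin cuts strictly between $s_0$ and $s_D$. Then the number of parameters is at least*
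$$4W\big(L-1-E-\log(a_1d_D)\big).$$

*Proof.* Let $\mu_\ell=2$ for a thin cut, and $\mu_\ell=r_\ell w_\ell/W$ otherwise. Recall that $w_\ell/r_\ell$ is a power of two.

- If $r_\ell\in\{1,2,4\}$, then $\mu_\ell$ is a power of two and $\mu_\ell\ge2$.
- If $r_\ell=3$, then $w_\ell\ge3W/4$, so $\mu_\ell\ge9/4$.
- If $r_\ell\ge5$, then $\mu_\ell>5/2$.

Hence $\mu_\ell=2$ or $\mu_\ell\ge9/4$.

Let $f_\ell$ be the number of thin cuts among $\ell-1$ and $\ell$, and set $x=s_\ell-s_{\ell-1}-f_\ell$. The number of parameters of $\mathbf K_\ell$ is the integer
$$r_{\ell-1}r_\ell\,d_{\ell-1}a_{\ell+1}=W\sqrt{\mu_{\ell-1}\mu_\ell\,2^x}.$$
We claim that it is at least $2Wx$. This is clear for $x\le0$, and follows from $2^x\ge x^2$ for every positive integer $x\ne3$. If $x=3$, the case $\mu_{\ell-1}=\mu_\ell=2$ would give an irrational number. Thus $\mu_{\ell-1}\mu_\ell\ge9/2$, and the claim holds again.

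Now sum over the factors with $s_\ell>s_{\ell-1}$. An interior position is adjacent to at most two such factors, and each end position to at most one. The sum of their $f_\ell$ is therefore at most $2E+2$, and the total is at least $2W(s_D-s_0-2E-2)$. ∎

For exact factorizations, thin cuts can be excluded by looking at $2\times2$ minors. Nonvanishing of cosine minors is known for prime moduli [15], and we need a simple analogue for powers of two.

*Proof of Theorem 1, item 2.* Let $\theta_1,\dots,\theta_4$ be multiples of $\pi/(4n)$. We first show that
$$\cos\theta_1\cos\theta_4=\cos\theta_2\cos\theta_3\ne0\quad\Longrightarrow\quad|\cos\theta_1|\in\{|\cos\theta_2|,|\cos\theta_3|\}.\tag{5}$$
The numbers $\cos(m\pi/(4n))$, $0\le m<2n$, are linearly independent over $\mathbb Q$, because $\cos(\pi/(4n))$ has degree $2n$. The cosine of any multiple of $\pi/(4n)$ is zero or one of them up to sign. A nonzero sum of two such cosines therefore determines its two terms.

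Apply this to $\cos(\theta_1+\theta_4)+\cos(\theta_1-\theta_4)=\cos(\theta_2+\theta_3)+\cos(\theta_2-\theta_3)$. For some sign $\epsilon$, we get $\theta_1+\theta_4\equiv\pm(\theta_2+\epsilon\theta_3)$ and $\theta_1-\theta_4\equiv\pm(\theta_2-\epsilon\theta_3)$ modulo $2\pi$, with independent signs. Adding gives $2\theta_1\equiv\pm2\theta_2$ or $2\theta_1\equiv\pm2\theta_3$, which proves (5).

We use Lemma 3 with $W=n$. Every transform has a row without zeros, so $a_1=d_D=1$ by (4). A thin cut counted by $E$ gives a rank-one tiling with $pq=n$ and $p,q\ge2$.

Ignore the row scaling $\lambda_j$ and fix a nonzero entry. Call an entry *special* if it is zero or has the same modulus as the fixed one. By (5), in the tile containing the fixed entry, either its whole row or its whole column is special.

- For the entry $(0,0)$ of the DCT-IV, the row and the column each have one special entry. Hence $E=0$.
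- For the entry $(1,0)$ of the DCT-II, the row has two special entries and the column has one. Hence $q=2$ and $E\le1$. Type III is symmetric.
- For the entry $(1,1)$ of the DHT, the row and the column each have at most six special entries. Hence $\min(p,q)\in\{2,4\}$ and $E\le4$. ∎

### C. Each real rank-one tiling halves the energy

Approximate factorizations require a robust replacement for (5).

**Theorem 2.** *Let $\mathbf A$ be a transform, $M\ge1$, $0<\delta\le1$ and $R=32\,\delta^{-6M-4}$. Let $T_1,\dots,T_M$ be nested tilings of shapes $p_t\times q_t$ with $p_tq_t\ge n$. Set $p_0=n$ and $p_{M+1}=1$, and assume that $p_{t-1}\ge Rp_t$ for $1\le t\le M+1$. If a real matrix $\mathbf B$ has rank at most one on every $T_t$, then*
$$\langle\mathbf A,\mathbf B\rangle^2\le\big(2^{-M}+20\,\delta^{1/4}\big)\,n\,\|\mathbf B\|^2 .$$

The proof uses the fact that a complex vector $\mathbf z$ with $\sum_kz_k^2\approx0$ has half of its energy in its real part, as for proper complex signals [13]. For a combination of rows of the Fourier matrix, $\sum_kz_k^2$ involves only the sums $j+j'$ of row indices. By Parseval's identity, few of these sums matter, which is the usual large-spectrum bound [14]. We first split the rows into groups that mostly avoid those sums.

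Given $S\subseteq\mathbb Z/N\mathbb Z$, call $G\subseteq[n]$ *sparse for $S$* if at most $\delta|G|^2$ ordered pairs $(j,j')\in G^2$ satisfy $j+j'\in S$.

**Lemma 4.** *Let $V_1,\dots,V_m\subseteq[n]$ be disjoint and let $g>0$. There are disjoint sparse sets, each of size at least $g$ and contained in some $V_i$, that cover $\bigcup_iV_i$ except for at most*
$$\frac{2gm}{\delta}+\frac{4|S|^3}{\delta^2g^2}$$
*elements.*

*Proof.* Take a maximal family of such sets. Say that $j$ and $j'$ are neighbors if $j+j'\in S$, allowing $j=j'$. Call $(j,j',j'')$ a triangle if its three pairwise sums lie in $S$. These sums determine $2j$ modulo $N$, so they determine the triple up to two choices. There are thus at most $2|S|^3$ triangles in $[n]^3$.

Let $V$ be the uncovered part of some $V_i$. The parts with $|V|<2g/\delta$ contribute at most $2gm/\delta$ elements. Suppose that $|V|\ge2g/\delta$. By maximality $V$ is not sparse, so at least $\delta|V|/2$ of its elements have at least $\delta|V|/2\ge g$ neighbors in $V$. By maximality again, none of these neighborhoods is sparse. Hence $V$ contains at least $(\delta|V|/2)\,\delta g^2$ triangles. Summing over these parts gives the second term. ∎

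Fix $\alpha$ and $N$ as in (2). For any $\beta\in\mathbb C^n$ with all $|\beta_k|\le1$, let $\mathbf X_\beta[j,k]=\Re(\alpha_j\beta_ke(jk/N))$. For $\Omega\subseteq[n]$ and $0\le t\le M$, define
$$\gamma_t(\Omega,\beta)=\sup_{\mathbf B}\frac{\langle\mathbf X_\beta,\mathbf B\rangle^2}{n\|\mathbf B\|^2},\qquad\gamma_t(\Omega)=\sup_\beta\gamma_t(\Omega,\beta).$$
Here $\mathbf B$ ranges over the nonzero real matrices that vanish outside the rows $\Omega$ and have rank at most one on $T_{t+1},\dots,T_M$. The value for $\Omega=\emptyset$ is zero. By the Cauchy–Schwarz inequality, for disjoint $\Omega$ and $\Omega'$,
$$\gamma_t(\Omega,\beta)\le|\Omega|,\qquad\gamma_t(\Omega\cup\Omega',\beta)\le\gamma_t(\Omega,\beta)+\gamma_t(\Omega',\beta).\tag{6}$$

For $1\le t\le M$, let $J$ range over the column classes of $T_t$. For $s\in\mathbb Z/N\mathbb Z$, set
$$\phi_J(s)=\sum_{k\in J}\beta_k^2\,e(sk/N),\qquad h(s)=\frac1{nq_t}\sum_J|\phi_J(s)|^2,\qquad S_t(\beta)=\{s:h(s)>\delta\}.$$
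We have $0\le h\le1$, and Parseval's identity gives $\sum_sh(s)\le N/q_t\le2p_t$. Therefore
$$|S_t(\beta)|\le2p_t/\delta.\tag{7}$$

The next lemma removes one tiling and gains a factor of two, at the price of changing the phases of $\beta$.

**Lemma 5.** *If $G$ lies in a row class of $T_t$ and is sparse for $S_t(\beta)$, then*
$$\gamma_{t-1}(G,\beta)\le\tfrac12\gamma_t(G)+2\delta^{1/4}|G|.$$

*Proof.* Let $\mathbf B$ be admissible for $\gamma_{t-1}(G,\beta)$, with $\|\mathbf B\|=1$. Write $\mathbf B[G,J]=\mathbf u_J\mathbf v_J^\top$ with real vectors and $\|\mathbf v_J\|=1$, so that $\sum_J\|\mathbf u_J\|^2=1$. Define $\mathbf z_J\in\mathbb C^J$ by
$$\mathbf z_J[k]=\sum_{j\in G}\mathbf u_J[j]\,\alpha_j\beta_k\,e(jk/N).$$
Then $|\langle\mathbf X_\beta,\mathbf B\rangle|=|\sum_J\langle\Re\mathbf z_J,\mathbf v_J\rangle|\le\sum_J\|\Re\mathbf z_J\|$.

*Removing the real part.* Let $H_J=\sum_{j,j'\in G}|\phi_J(j+j')|^2$. Expanding the square and applying Cauchy–Schwarz gives
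$$\Big|\sum_{k\in J}\mathbf z_J[k]^2\Big|=\Big|\sum_{j,j'\in G}\mathbf u_J[j]\mathbf u_J[j']\alpha_j\alpha_{j'}\phi_J(j+j')\Big|\le\|\mathbf u_J\|^2H_J^{1/2}.$$
Since $2\|\Re\mathbf z\|^2=\|\mathbf z\|^2+\Re\sum_k\mathbf z[k]^2$, it follows that
$$\sqrt2\,\|\Re\mathbf z_J\|\le\|\mathbf z_J\|+\|\mathbf u_J\|H_J^{1/4}.\tag{8}$$
As $G$ is sparse, $\sum_JH_J=nq_t\sum_{j,j'\in G}h(j+j')\le2\delta nq_t|G|^2$. There are $n/q_t$ classes $J$, so two more applications of Cauchy–Schwarz give
$$\sum_J\|\mathbf u_J\|H_J^{1/4}\le\Big(\frac n{q_t}\sum_JH_J\Big)^{1/4}\le(2\delta)^{1/4}\sqrt{n|G|}.\tag{9}$$

*Returning to a real matrix.* For $k\in J$, set $\beta'_k=\beta_k\omega_k$, where $|\omega_k|=1$ and $\omega_k\mathbf z_J[k]=|\mathbf z_J[k]|$. Let $\mathbf v'_J$ have entries $|\mathbf z_J[k]|/\|\mathbf z_J\|$, with $\mathbf v'_J=\mathbf v_J$ if $\mathbf z_J=0$. Define $\mathbf B'$ by $\mathbf B'[G,J]=\mathbf u_J\mathbf v_J'^\top$, and by zero outside $G$.

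This matrix is real and has norm one. On each class $J$, it has the same column space as $\mathbf B$. The column classes of $T_{t+1},\dots,T_M$ are unions of classes $J$, so $\mathbf B'$ still has rank at most one on these tilings. Hence
$$\sum_J\|\mathbf z_J\|=\langle\mathbf X_{\beta'},\mathbf B'\rangle\le\sqrt{n\gamma_t(G)}.\tag{10}$$

Combining (8)–(10) yields $\gamma_{t-1}(G,\beta)\le\frac12\big(\sqrt{\gamma_t(G)}+(2\delta)^{1/4}\sqrt{|G|}\big)^2$. We conclude with $\gamma_t(G)\le|G|$ and $2^{1/4}+2^{-1/2}<2$. ∎

*Proof of Theorem 2.* Regard $[n]$ as the only row class at level $0$. We show by descending induction on $t$ that
$$\gamma_t(\Omega)\le\big(2^{t-M-1}+10\,\delta^{1/4}\big)|\Omega|\tag{11}$$
whenever $\Omega$ lies in a row class at level $t$ and $|\Omega|\ge\delta^{2t}p_t$.

*Case $t=M$.* Let $\phi(s)=\sum_{k\in[n]}\beta_k^2e(sk/N)$. Doubling is at most two-to-one modulo $N$, so $\sum_{j\in[n]}|\phi(2j)|^2\le2Nn\le4n^2$. Therefore
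$$\gamma_M(\Omega,\beta)=\frac1n\sum_{j\in\Omega}\sum_k\mathbf X_\beta[j,k]^2\le\frac{|\Omega|}2+\frac1{2n}\sum_{j\in\Omega}|\phi(2j)|\le\frac{|\Omega|}2+\sqrt{|\Omega|}.$$
This implies (11), since $|\Omega|\ge\delta^{2M}R\ge\delta^{-4}$.

*From $t$ to $t-1$.* Fix $\beta$ and a set $\Omega$ that satisfies the conditions at level $t-1$. The row classes of $T_t$ split $\Omega$ into at most $p_{t-1}/p_t$ parts. Apply Lemma 4 to these parts, with $S=S_t(\beta)$ and $g=\delta^{2t}p_t$. By (7), the number of uncovered rows is at most
$$2\delta^{2t-1}p_{t-1}+32\,\delta^{-4t-5}p_t\le3\delta^{2t-1}p_{t-1}\le3\delta|\Omega|,$$
where the first inequality uses $p_t\le p_{t-1}/R$ and $t\le M$.

Lemma 5 and the induction hypothesis apply to every set of the covering. With (6), we obtain
$$\gamma_{t-1}(\Omega,\beta)\le\big(2^{t-M-2}+5\delta^{1/4}+2\delta^{1/4}+3\delta\big)|\Omega|,$$
which implies (11) at level $t-1$.

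Finally, (2) gives $\langle\mathbf A,\mathbf B\rangle^2\le2\gamma_0([n])\|\mathbf B\|^2$, and (11) with $t=0$ concludes the proof. ∎

The separation assumption can be dropped if we only count the tilings.

**Proposition 1.** *Suppose that a real matrix captures a fraction $\eta$ of a transform. If it has rank at most one on $E$ nested tilings with distinct heights and with $pq\ge n$, then $E\le C\log^3(2/\eta)$.*

*Proof.* Take $M=\lceil\log(2/\eta)\rceil$ and $\delta=(\eta/60)^4$, so that $2^{-M}+20\delta^{1/4}\le5\eta/6$. Let $\rho=\lceil\log R\rceil=O(\log^2(2/\eta))$. The heights are powers of two. Number the tilings from $0$ in order of decreasing height. If $E>(M+1)\rho$, the tilings numbered $\rho,2\rho,\dots,M\rho$ satisfy the assumptions of Theorem 2, which contradicts (3). ∎

*Proof of the lower bound in Theorem 1, item 3.* Every cut has $w_\ell\ge\operatorname{rank}\mathbf B\ge\eta n>W/2$, so Lemma 3 applies. Thin cuts satisfy $p_\ell q_\ell=n^2/W\ge n$, and distinct positions give distinct heights. Proposition 1 therefore bounds $E$.

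It remains to bound $a_1$ and $d_D$. The squared entries of $\mathbf A$ are at most $2/n$, and their sum over the support of $\mathbf B$ is at least $\eta n$. By (4), $a_1\le2/\eta$ and $d_D\le2/\eta$. Inserting these bounds in Lemma 3 gives the result. ∎

### D. Consequences

A relative error $\|\mathbf A-\mathbf B\|/\|\mathbf A\|$ below $1/\sqrt2$ corresponds to $\eta>1/2$, hence to $W=n$. In this range, complex entries do not reduce the leading term either, even when each counts as a single parameter.

**Corollary 1.** *A complex chainable factorization that captures a fraction $\eta>1/2$ of a transform has at least $4nL-Cn\log\frac1{\eta-1/2}$ parameters.*

*Proof.* Use Lemma 3 with $W=n$. As above, $a_1,d_D\le4$. The tiles of $\mathbf A$ are real, so their best rank-one approximations can be chosen real. A thin cut thus yields a real matrix that has rank at most one on its tiling and captures a fraction $\eta$. Apply Theorem 2 with $M=1$ and $\delta=((\eta-1/2)/40)^4$. By (3), no thin cut counted by $E$ has height in $[R,n/R]$, so $E=O(\log R)$. ∎

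The threshold $1/2$ is sharp for the DHT. This matrix equals $\mathbf B+\overline{\mathbf B}$, where $\mathbf B[j,k]=(1-\mathrm i)e(jk/n)/(2\sqrt n)$ is a complex square dyadic butterfly. Since $\|\overline{\mathbf B}\|^2=n/2$, the matrix $\mathbf B$ captures one half of the DHT with $2nL$ parameters. With real entries, the same architecture captures a vanishing fraction.

**Corollary 2.** *Let $\eta_n$ be the supremum of the fractions of a transform captured by real square dyadic butterflies, over all row and column permutations. Then*
$$2^{-2\sqrt L-1}\le\eta_n\le2^{\,1-cL^{1/3}}.$$

*Proof.* A square dyadic butterfly has rank at most one on $L-1$ nested tilings with distinct heights and $pq=n$. Proposition 1 gives the upper bound.

*Imposing rank one on $M$ tilings.* Choose any $M$ tilings of Lemma 2 and process them in order of decreasing height, starting from $\mathbf A$. At each step, replace every tile by a best rank-one approximation. This does not enlarge the row space or the column space of the tile. The rank therefore stays at most one on the earlier tilings and at most two on the later ones. Each step keeps at least half of the squared norm, so the final matrix $\mathbf B$ has $\|\mathbf B\|^2\ge2^{-M}n$.

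Each step projects a row orthogonally onto the span of the leading right singular vectors of the nonzero tiles that it meets. These spans decrease from step to step. Every row of $\mathbf B$ is thus an orthogonal projection of the same row of $\mathbf A$. Consequently, any matrix $\mathbf B'$ obtained by zeroing rows of $\mathbf B$ satisfies $\|\mathbf A-\mathbf B'\|^2=n-\|\mathbf B'\|^2$.

*Filling in the other levels.* Let $\tau=\lceil\sqrt L\rceil$ and $M=\lfloor L/\tau\rfloor$, and use the heights $2^\tau,2^{2\tau},\dots,2^{M\tau}$. Add the singletons to the row and column classes of Lemma 2. Among the row classes of size $2^{L-\tau}$, keep one, $\Omega$, on which $\mathbf B$ has the largest norm, and zero the other rows. The result $\mathbf B'$ captures a fraction $2^{-M-\tau}\ge2^{-2\sqrt L-1}$.

For $0\le x\le L-\tau$, consider a row class of size $2^x$ in $\Omega$ and a column class of size $2^{L-\tau-x}$. Their block lies in a tile of height $2^{i\tau}$ with $x<i\tau\le x+\tau$, so it has rank at most one. Distribute the zeroed rows by attaching $2^\tau-1$ of them to each row of $\Omega$. We obtain nested rank-one tilings of shapes $2^\ell\times2^{L-\ell}$ for $\tau\le\ell\le L$. For $\ell<\tau$, refine the row classes arbitrarily, since each contains at most one nonzero row. By Lemma 1, $\mathbf B'$ is a real square dyadic butterfly. ∎

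Thus $\eta_n$ tends to zero, but more slowly than any negative power of $n$. The first half of the construction also shows that the term $2^{-M}$ in Theorem 2 cannot be improved.

## IV. Conclusion

In this letter, we determined the leading-order size of real chainable factorizations of the DHT and of the DCT and DST of types II–IV, in power-of-two dimension, at every fixed accuracy and with arbitrary permutations. The factorization of [1] can be halved. Any further constant-factor reduction within this class forces, for large $n$, a relative Frobenius error of at least $1/\sqrt2$.

The bounds for exact factorizations are explicit in every dimension. The constant $C$ in the approximate bounds is large, so these are asymptotic statements. Our lower bounds do not cover non-chainable architectures, and the gap between $L^{1/3}$ and $L^{1/2}$ in Corollary 2 remains open.
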